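# A SHORT PROOF OF LAI'S THEOREM ON THE BAYES RISK IN THE MULTI-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

Lai (1987) showed that the minimal Bayes risk in an exponential family bandit problem with horizon $N$ is asymptotic to an explicit multiple of $(\log N)^2$, and that a class of upper confidence bound rules attains it. We give a short, self-contained proof for his full class of rules and priors. The upper bound rests on one application of the martingale maximal inequality. The lower bound rests on a two-point testing inequality and Fatou's lemma. Two uniformity assumptions in the original theorem turn out to be unnecessary.

## 1. Introduction and summary

Consider $k\ge2$ populations $\Pi_1,\dots,\Pi_k$, where $\Pi_j$ has density $\exp\{\theta_jy-\psi(\theta_j)\}$ with respect to a fixed measure. Its mean is $\mu(\theta_j)$, where $\mu=\psi'$. An *allocation rule* takes $N\ge k$ observations, choosing the population for each from the earlier data, possibly with randomization. Let $T_N(j)$ be the number taken from $\Pi_j$. With $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ and $\theta^*=\max_j\theta_j$, the regret is

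$$R_N(\boldsymbol\theta)=\sum_{j=1}^k\{\mu(\theta^*)-\mu(\theta_j)\}E_{\boldsymbol\theta}T_N(j).\tag{1.1}$$

The Bayes risk under a prior $H$ is $\int R_N\,dH$.

Lai and Robbins (1985) determined the optimal growth of (1.1) for fixed $\boldsymbol\theta$. The Bayes problem is more delicate, since gaps $\theta^*-\theta_j$ of all orders down to $N^{-1/2}$ contribute. It was solved in Theorem 3 of Lai (1987), which is also Theorem 3 below.

The original proof has two difficult parts. The upper bound draws on the boundary crossing theory of Lai (1988), supplemented by a separate argument for the truncated estimator. That theory, recast by Maillard (2018), divides the sample sizes into geometric blocks and changes measure within each block. The lower bound first restricts attention to rules of risk $O((\log N)^2)$. It then shows, uniformly over these rules and over a range of gaps, that undersampling is improbable on average over a compact parameter set.

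Later work treats parts of the problem. Kaufmann (2018) reworks the lower bound for product priors, retaining the restrictions to compact sets and to a range of gaps. Ménard and Garivier (2017) give a short frequentist analysis of a related rule with a larger exploration function. Ren and Zhang (2024) obtain sharp finite-horizon bounds for one of Lai's rules in the normal case. Atsidakou et al. (2023) obtain the order $(\log N)^2$ for other rules, without the sharp constant. We know of no other proof of the whole theorem.

In Section 2 we prove the required boundary crossing inequality with a single mixture of likelihood ratios. The mixing density is chosen to serve all sample sizes at once, and truncation needs no separate treatment. Section 3 deduces a finite-horizon bound on $E_{\boldsymbol\theta}T_N(j)$ and integrates it. In Section 4 we add to the regret a small multiple of the cost of neglecting the best population. The lower bound can then be proved for an arbitrary rule with $k-1$ parameters held fixed, so no uniformity in those parameters is needed. This completes the proof of the main theorem. Section 5 derives Lai's frequentist formula from the same inequalities.

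## 2. A boundary crossing inequality for the upper confidence bounds

The parameters are known to lie in an open interval $A=(a_1,a_2)$, possibly unbounded. We assume that, for some $r>0$, the interval $A_r=(a_1-r,a_2+r)$ lies in the natural parameter space and

$$0<c_1\le\psi''\le c_2<\infty\quad\text{on }A_r.\tag{2.1}$$

The Kullback–Leibler number is

$$I(u,v)=\psi(v)-\psi(u)-(v-u)\mu(u)=\int_u^v\{\mu(t)-\mu(u)\}\,dt.$$

For $u,v\in A_r$ it satisfies

$$\tfrac12c_1(u-v)^2\le I(u,v)\le\tfrac12c_2(u-v)^2,\qquad |\partial_uI|,\ |\partial_vI|\le c_2|u-v|.\tag{2.2}$$

Lai's class $\mathscr C$ consists of the functions $g:(0,1]\to[0,\infty)$ that are bounded on each $[a,1]$ with $a>0$ and satisfy, for some $\xi>-3/2$,

$$g(t)\sim\log t^{-1},\qquad g(t)\ge\log t^{-1}+\xi\log\log t^{-1}\qquad\text{as }t\to0.$$

Fix $g\in\mathscr C$. Since $\xi$ may be decreased, we may suppose that $\gamma=-\xi-\frac12$ lies in $[0,1)$. The letters $c,C$ denote positive constants that depend only on $g,k,r,c_1,c_2$ and may change from line to line. A Greek subscript indicates further dependence. The conditions on $g$ give, for all $0<t\le1$,

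$$\log(e/t)\le C\{1+g(t)\},\qquad \{1+g(t)\}e^{-g(t)}\le Ct\{\log(e/t)\}^{\gamma+3/2}.\tag{2.3}$$

Let $S_n$ be the sum of the first $n$ observations from one population. Let $\hat\theta_n$ be the maximum likelihood estimate in the closure of $A$, so that $\mu(\hat\theta_n)$ is the point of the closure of $\mu(A)$ nearest to $S_n/n$. The upper confidence bound is

$$U_n=\inf\{v\in A:\ v\ge\hat\theta_n,\ nI(\hat\theta_n,v)\ge g(n/N)\},\qquad\inf\varnothing=\infty.\tag{2.4}$$

The following estimate corresponds to Theorem 1(ii) of Lai (1987). Its proof uses the method of mixtures [Ville (1939), Robbins and Siegmund (1970)]. Bounding a mixture from below by a short interval near $\hat\theta_n$ is also classical; compare Lai (1988). The simplification comes from the choice of mixing density.

**THEOREM 1.** *Let $\theta\in A_r$ and $\epsilon>0$, and suppose that $L=\log(N\epsilon^2)\ge1$. Then*

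$$P_\theta\{U_n\le\theta-\epsilon\text{ for some }n\le N\}\le CL^\gamma e^{-L}.\tag{2.5}$$

**PROOF.** Put $s=\epsilon L$ and

$$M_n=\int_{a_1-r}^{\theta}\exp\{(v-\theta)S_n-n[\psi(v)-\psi(\theta)]\}\,\frac{s\,dv}{(s+\theta-v)^2}.$$

Under $P_\theta$ this is a nonnegative martingale with mean at most 1. Hence $P_\theta\{\max_{n\le N}M_n\ge y\}\le1/y$ for $y>0$. It therefore suffices to prove the deterministic implication

$$U_n\le\theta-\epsilon\quad\Longrightarrow\quad 1/M_n\le CL^\gamma e^{-L}.\tag{2.6}$$

Suppose that $U_n\le\theta-\epsilon$, and write $u=\hat\theta_n$, $x=\theta-u$ and $g_n=g(n/N)$. By (2.4), $x\ge\epsilon$ and $nI(u,\theta-\epsilon)\ge g_n$. Also $u<a_2$, so $S_n\le n\mu(u)$, whether or not the estimate is truncated at $a_1$. Define

$$B=1+nI(u,\theta),\qquad D=B-g_n,\qquad z=\epsilon\sqrt{nL}.$$

Since $I(u,\theta)-I(u,\theta-\epsilon)\ge c_1\int_{x-\epsilon}^xt\,dt\ge c_1\epsilon x/2$, we have $D\ge1+c_1n\epsilon x/2$. Together with (2.2), (2.3) and $\epsilon\le x$, this gives

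$$L=\log(N/n)+\log(n\epsilon^2)\le CB,\qquad z^2\le Cn\epsilon^2(1+nx^2)\le CD^2.\tag{2.7}$$

Restrict the integral defining $M_n$ to $u-r/\sqrt n<v<u$. Because $S_n\le n\mu(u)$ and $v<\theta$, the exponent there is at least $nI(u,\theta)-nI(u,v)\ge B-C$. Moreover, $(s+\theta-v)^2\le C(s^2+B/n)$. Using $s\sqrt n=z\sqrt L$ and $L\le CB$, we obtain

$$\frac1{M_n}\le Ce^{-B}\Big(s\sqrt n+\frac B{s\sqrt n}\Big)\le CL^{-1/2}(z+z^{-1})Be^{-B}.\tag{2.8}$$

Next, $B=g_n+D\le(1+g_n)D$ and $De^{-D}\le e^{-D/2}\le e^{-cz}$. So (2.3) yields

$$Be^{-B}\le C\,\frac nN\Big(\log\frac{eN}n\Big)^{\gamma+3/2}e^{-cz}.$$

Here $n/N=z^2L^{-1}e^{-L}$, and hence $\log(eN/n)\le2L(1+|\log z|)$. Substitution in (2.8) gives

$$1/M_n\le CL^\gamma e^{-L}\big[(z^3+z)(1+|\log z|)^{\gamma+3/2}e^{-cz}\big].$$

The bracket is bounded on $0<z<\infty$, which proves (2.6). □

## 3. Sample sizes and Bayes risk of the allocation rules

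Regard the populations as independent infinite i.i.d. sequences, each revealed in order. Let $\hat\theta_{j,n}$ and $U_{j,n}$ be computed from the first $n$ terms for $\Pi_j$. The rule $\varphi_N(g)$ begins with one observation from each population. Thereafter it always chooses a population whose current upper confidence bound is largest. Ties may be resolved in any way.

The decomposition in the next proof is the usual one for such rules; see Lai (1987) and Cappé et al. (2013).

**THEOREM 2.** *For each $\eta>0$ there is a constant $C_\eta$ such that, for all $N\ge k$ and all $\boldsymbol\theta\in A^k$ with $d=\theta^*-\theta_j>0$, the rule $\varphi_N(g)$ satisfies*

$$E_{\boldsymbol\theta}T_N(j)\le1+\frac{(1+\eta)\log^+(Nd^2)+C_\eta}{I(\theta_j,\theta^*)}.\tag{3.1}$$

**PROOF.** Let $0<\delta<\frac14$, to be chosen in terms of $\eta$. Put $\epsilon=\delta d$, $u=\theta_j+\epsilon$, $\lambda=\theta^*-\epsilon$ and $\ell=\log(Nd^2)$. If $N\epsilon^2<e$, then $T_N(j)\le N\le C_\delta/I(\theta_j,\theta^*)$ and we are done. Assume that $N\epsilon^2\ge e$, and choose $i$ with $\theta_i=\theta^*$.

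If $U_{i,n}>\lambda$ for all $n\le N$, then an $(n+1)$st observation from $\Pi_j$, $n\ge1$, requires $U_{j,n}>\lambda$. By (2.4), this in turn requires $\hat\theta_{j,n}>u$ or $nI(u,\lambda)<g(n/N)$. Thus, with $n$ ranging over $1,\dots,N$,

$$T_N(j)\le1+N\mathbf 1\{\min_nU_{i,n}\le\lambda\}+\#\{n:\hat\theta_{j,n}>u\}+\#\{n:nI(u,\lambda)<g(n/N)\}.\tag{3.2}$$

By Theorem 1, the second term has mean at most $C\epsilon^{-2}\ell^\gamma$. This is at most $d^{-2}(\delta\ell+C_\delta)$ because $\gamma<1$.

The event $\hat\theta_{j,n}>u$ forces the sample mean above $\mu(u)$. By Chernoff's bound, the third term therefore has mean at most $\sum_{n\ge1}e^{-nI(u,\theta_j)}\le1/I(u,\theta_j)\le C_\delta d^{-2}$.

For $n\ge d^{-2}$ we have $g(n/N)\le(1+\delta)\log(N/n)+C_\delta\le(1+\delta)\ell+C_\delta$. So the last term is at most

$$d^{-2}+\{(1+\delta)\ell+C_\delta\}/I(u,\lambda).$$

Finally, (2.2) gives $I(u,\lambda)\ge(1-C\delta)I(\theta_j,\theta^*)$ and $d^{-2}\le C/I(\theta_j,\theta^*)$. Taking $\delta$ small proves (3.1). □

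We now state the main theorem. Let $\boldsymbol\theta_{-j}$ be $\boldsymbol\theta$ with its $j$th coordinate deleted, and put $\theta_j^*=\max_{i\ne j}\theta_i$. Given a prior $H$, write $H_j$ for the law of $\boldsymbol\theta_{-j}$ and $H^{(j)}(\cdot\mid\boldsymbol\theta_{-j})$ for the conditional law of $\theta_j$.

**THEOREM 3** [Lai (1987)]. *Assume (2.1). Let $H$ be a probability distribution on $A^k$ such that, for some $\rho>0$ and each $j$:*

(a) *$\int|\theta_j|\,dH<\infty$;*

(b) *for each $\boldsymbol\theta_{-j}$, the law $H^{(j)}(\cdot\mid\boldsymbol\theta_{-j})$ has a positive continuous density $h_j(\cdot\,;\boldsymbol\theta_{-j})$ on $(\theta_j^*-\rho,\theta_j^*+\rho)\cap A$;*

(c) *the function $\bar h_j(\boldsymbol\theta_{-j})=\sup\{h_j(v;\boldsymbol\theta_{-j}):v\in(\theta_j^*-\rho,\theta_j^*]\cap A\}$ is $H_j$-integrable.*

*Put*

$$K=\frac12\sum_{j=1}^k\int h_j(\theta_j^*;\boldsymbol\theta_{-j})\,dH_j(\boldsymbol\theta_{-j}).$$

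*Then, as $N\to\infty$:*

(i) *for every $g\in\mathscr C$, the rule $\varphi_N(g)$ has $\int R_N\,dH\sim K(\log N)^2$;*

(ii) *$\inf_\varphi\int R_N\,dH\sim K(\log N)^2$, the infimum being over all allocation rules.*

Lai also assumes that $\psi''$ is uniformly continuous. For (ii) he further assumes that $h_j(v;\boldsymbol\theta_{-j})/h_j(\theta_j^*;\boldsymbol\theta_{-j})\to1$ as $v\to\theta_j^*$, uniformly on compact sets [his condition (3.20)]. We use neither assumption.

By (b) and (c), $0<K<\infty$. Both parts of the theorem thus follow from the two inequalities

$$\limsup_{N\to\infty}\,(\log N)^{-2}\int R_N\,dH\le K\quad\text{for the rules }\varphi_N(g),\tag{3.3}$$

$$\liminf_{N\to\infty}\,(\log N)^{-2}\int R_N\,dH\ge K\quad\text{for every sequence of rules}.\tag{3.4}$$

We prove the first here and the second in Section 4.

**PROOF OF (3.3).** We may take $N^{-1/2}<\rho\le1$. Consider the $j$th term of (1.1), and put $t=\theta_j^*-\theta_j$. The term vanishes for $t\le0$. It is at most $c_2Nt$ for $t>0$, so by (c) the region $0<t\le N^{-1/2}$ contributes $O(1)$ to the Bayes risk.

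For $t>N^{-1/2}$ apply (3.1). The summand 1 contributes $O(1)$, by (a). On $t\ge\rho$ the fraction contributes $O(\log N)$, since $\{\mu(\theta^*)-\mu(\theta_j)\}/I(\theta_j,\theta^*)\le C/t$.

For the remaining region define

$$q(t)=\frac{t\{\mu(\theta_j^*)-\mu(\theta_j^*-t)\}}{I(\theta_j^*-t,\theta_j^*)}\,h_j(\theta_j^*-t;\boldsymbol\theta_{-j})$$

if $0<t<\rho$ and $\theta_j^*-t\in A$, and $q(t)=0$ otherwise. Then $q\le C\bar h_j$, and $q(t)\to2h_j(\theta_j^*;\boldsymbol\theta_{-j})$ as $t\downarrow0$. With the substitution $t=N^{-y/2}$, the remaining contribution is

$$\begin{aligned}
&\int\!\!\int_{N^{-1/2}}^1q(t)\{(1+\eta)\log(Nt^2)+C_\eta\}\,\frac{dt}t\,dH_j\\
&\qquad=\frac{(\log N)^2}2\int\!\!\int_0^1q(N^{-y/2})\Big\{(1+\eta)(1-y)+\frac{C_\eta}{\log N}\Big\}\,dy\,dH_j.
\end{aligned}$$

By dominated convergence, the last double integral tends to $(1+\eta)\int h_j(\theta_j^*;\boldsymbol\theta_{-j})\,dH_j$. Sum over $j$ and let $\eta\downarrow0$. □

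## 4. A lower bound for arbitrary rules and the completion of the proof of Theorem 3

We use the inequality of Bretagnolle and Huber (1979), and include its standard proof. For its application to a pair of bandit problems, including a minimization like that in (4.4), see Bubeck, Perchet and Rigollet (2013) and Lattimore and Szepesvári (2020). The additional step here is the weighting (4.2), which allows the inequality to be integrated against the prior without losing the constant.

**LEMMA 1.** *Let $\boldsymbol\theta,\boldsymbol\theta'\in A_r^k$ differ only in coordinate $j$. For any allocation rule and any statistic $0\le W\le1$ of its $N$ choices and observations,*

$$E_{\boldsymbol\theta}W+E_{\boldsymbol\theta'}(1-W)\ge\tfrac12\exp\{-I(\theta_j,\theta_j')E_{\boldsymbol\theta}T_N(j)\}.\tag{4.1}$$

**PROOF.** Let $p,p'$ be the densities of the data under the two parameters. The left side is at least $\int\min(p,p')$. The Cauchy–Schwarz and Jensen inequalities give

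$$2\int\min(p,p')\ge\int\min(p,p')\int\max(p,p')\ge\Big(\int\sqrt{pp'}\Big)^2\ge\exp\{-E_{\boldsymbol\theta}\log(p/p')\}.$$

Only observations from $\Pi_j$ contribute to $\log(p/p')$. Each contribution has conditional mean $I(\theta_j,\theta_j')$ given the past and the choice of $\Pi_j$. Hence $E_{\boldsymbol\theta}\log(p/p')=I(\theta_j,\theta_j')E_{\boldsymbol\theta}T_N(j)$. □

**PROOF OF (3.4).** Take any sequence of rules and fix $0<\delta<1$. At most one $j$ has $\theta_j>\theta_j^*$. For that $j$, every observation taken elsewhere costs at least $\mu(\theta_j)-\mu(\theta_j^*)$. Adding $\delta$ times this lower bound on the regret to (1.1), we get $(1+\delta)R_N\ge\sum_jQ_j$, where

$$Q_j=\{\mu(\theta_j^*)-\mu(\theta_j)\}^+E_{\boldsymbol\theta}T_N(j)+\delta\{\mu(\theta_j)-\mu(\theta_j^*)\}^+E_{\boldsymbol\theta}\{N-T_N(j)\}.\tag{4.2}$$

Fix $j$ and $\boldsymbol\theta_{-j}$, and write

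$$\lambda=\theta_j^*,\qquad h=h_j(\lambda;\boldsymbol\theta_{-j}),\qquad\sigma^2=\psi''(\lambda),\qquad\kappa=\tfrac12(1+\delta)^3\sigma^2.$$

By continuity there is $t_0\in(0,\rho)$, independent of $N$, with $\lambda\pm t_0\in A$ and such that, for $0<t\le t_0$,

$$|\mu(\lambda\pm t)-\mu(\lambda)|\,h_j(\lambda\pm t;\boldsymbol\theta_{-j})\ge(1-\delta)\sigma^2ht,\qquad I(\lambda-t,\lambda+\delta t)\le\kappa t^2.$$

Let $a(t)$ be the mean of $T_N(j)$ when $\theta_j=\lambda-t$. Let $b(t)$ be the mean of $N-T_N(j)$ when $\theta_j=\lambda+\delta t$. Making these two substitutions in the two terms of (4.2), we find

$$\int Q_j\,dH^{(j)}\ge(1-\delta)\sigma^2h\int_0^{t_0}t\{a(t)+\delta^3b(t)\}\,dt.\tag{4.3}$$

Lemma 1 with $W=T_N(j)/N$ gives $a+b\ge\frac12Ne^{-\kappa t^2a}$. Since $y+we^{-y}\ge\log w$ for all real $y$ and $w>0$, it follows that

$$(1+\delta)(a+\delta^3b)\ge a+\delta^3(a+b)\ge a+\tfrac12\delta^3Ne^{-\kappa t^2a}\ge\frac{\log(\frac12\delta^3\kappa Nt^2)}{\kappa t^2}.\tag{4.4}$$

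Discard $t<N^{-1/2}$ in (4.3) and insert (4.4). For each fixed $w>0$ we have $\int_{N^{-1/2}}^{t_0}t^{-1}\log(wNt^2)\,dt\sim\frac14(\log N)^2$. Therefore

$$\liminf_{N\to\infty}\,(\log N)^{-2}\int Q_j\,dH^{(j)}\ge\frac{1-\delta}{(1+\delta)^4}\cdot\frac h2.$$

This holds for every $\boldsymbol\theta_{-j}$, and $Q_j\ge0$. Apply Fatou's lemma with respect to $H_j$ and sum over $j$. The lower limit in (3.4) is then at least $(1-\delta)(1+\delta)^{-5}K$. Letting $\delta\downarrow0$ proves (3.4), and with it Theorem 3. □

## 5. The frequentist formula and some remarks

The same inequalities give the uniform frequentist formula in Theorem 2 of Lai (1987). One point needs care. If $a_2<\infty$, several of the bounds (2.4) may be infinite at once. In the next theorem we stipulate that such a tie goes to a tied population with the fewest observations. Remark 1 shows that some convention is necessary.

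**THEOREM 4.** *Let $0<\alpha_N<\beta_N$, with $N\alpha_N^2\to\infty$ and $\beta_N^2=o(\log N)$. For $\varphi_N(g)$ with the preceding convention,*

$$E_{\boldsymbol\theta}T_N(j)\sim\log(Nd^2)/I(\theta_j,\theta^*),\tag{5.1}$$

*uniformly over $\boldsymbol\theta\in A^k$ with $\alpha_N\le d=\theta^*-\theta_j\le\beta_N$.*

**PROOF.** Uniformly in this range, $\log(Nd^2)\to\infty$ and $d^2=o(\log(Nd^2))$. The upper bound thus follows from (3.1).

For the lower bound, fix $0<\delta<\frac12$. Put $\epsilon=\delta\min(d,r)$ and $L=\log(N\epsilon^2)$, so that $L\sim\log(Nd^2)$ uniformly. For large $N$, (3.1) shows that a population with gap at least $\epsilon$ has expected sample size at most $CL/\epsilon^2=CNLe^{-L}$. Let $W$ be the indicator of $\{T_N(j)\ge N/(2k)\}$. By Markov's inequality, $E_{\boldsymbol\theta}W\le CLe^{-L}$.

If $\theta^*+\epsilon<a_2$, set $\theta_j'=\theta^*+\epsilon$. Under $\boldsymbol\theta'$ all other populations have gap at least $\epsilon$. Markov's inequality for $N-T_N(j)$ then gives $E_{\boldsymbol\theta'}(1-W)\le CLe^{-L}$.

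Otherwise set $\theta_j'=a_2+\epsilon$. By Theorem 1, all the $U_{j,n}$ are infinite outside an event of $P_{\boldsymbol\theta'}$-probability at most $CLe^{-L}$. When they are all infinite, the convention gives $T_N(i)\le T_N(j)+1$ for every $i$, and so $W=1$. Thus the same bound on $E_{\boldsymbol\theta'}(1-W)$ holds.

In both cases Lemma 1 yields $I(\theta_j,\theta_j')E_{\boldsymbol\theta}T_N(j)\ge L-\log(CL)$. Since $\theta^*<\theta_j'\le\theta^*+2\delta d$, (2.2) gives $I(\theta_j,\theta_j')\le(1+C\delta)I(\theta_j,\theta^*)$. Let $N\to\infty$ and then $\delta\downarrow0$. □

**REMARK 1.** The convention was used only for the lower bound in (5.1), and only for $\theta^*$ approaching a finite endpoint $a_2$. In that situation (5.1) can fail under arbitrary tie-breaking.

To see this, take two normal populations of unit variance, with $A=(-\infty,0)$, $\boldsymbol\theta=(-1/N,-1)$ and $g(t)=\log t^{-1}+m$. Give all ties to $\Pi_1$. Represent the partial sums from $\Pi_1$ as $\sqrt N\,w(n/N)-n/N$, where $w$ is a Wiener process. By the law of the iterated logarithm, for a large fixed $m$ the event

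$$w(t)\ge t-\sqrt{2tg(t)}\quad\text{for all }0<t\le1$$

has probability at least $\frac12$. On this event every $U_{1,n}$ is infinite, so $T_N(2)=1$. Using (3.2) on the complement gives $E_{\boldsymbol\theta}T_N(2)\le(\frac12+o(1))(\log N)/I(\theta_2,\theta_1)$. Theorem 3, by contrast, holds for every way of resolving ties.

**REMARK 2.** Theorem 4 of Lai (1987) allows the chosen bound to fall short of the largest by $\varepsilon_N=O(N^{-1/2})$. The proof of our Theorem 2 covers this variant, with constants depending also on $\sup_NN\varepsilon_N^2$. If $\varepsilon_N\le\epsilon/2$ and $N\epsilon^2\ge4e$, replace the event in the second term of (3.2) by $\{\min_nU_{i,n}\le\theta^*-\epsilon/2\}$. Otherwise $N\epsilon^2$ is bounded, and $T_N(j)\le N$ suffices. Theorems 3 and 4 then follow as before.
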